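# Exact Clustering with Fewer Constraints: A Short Proof via Equal Neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

The clique partitioning problem asks for a partition of the vertices of an edge-weighted complete graph that maximizes the total weight inside the clusters. Miyauchi, Sonobe, and Sukegawa (2018) showed that its standard integer program needs the constraint $x_{ij}+x_{jk}-x_{ik}\le 1$ only if $ij$ or $jk$ has positive weight, provided that one either perturbs the zero weights of an integer-weighted instance or post-processes the solution. We give a short, self-contained proof of both statements. It rests on one construction: put two vertices in the same cluster when they have the same closed neighborhood in the solution. No induction or cut argument is needed. By a separate counting argument, we also show that the integer program keeps its optimal solutions if we retain only the constraints whose weights satisfy $c_{ij}+c_{jk}-\lambda c_{ik}\ge 0$, for any fixed $\lambda\in[0,1]$. Sukegawa (2026) proved the case $\lambda=0$ and left the case $\lambda=1$ open.

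## 1 Introduction

Many clustering tasks begin with a score for each pair of objects, which is positive if the two objects should be together and negative if they should be apart. The *clique partitioning problem* (CPP) of Grötschel and Wakabayashi (1989) models such tasks. Its input is a complete graph $G=(V,E,c)$ on $n\ge 2$ vertices with weights $c:E\to\mathbb{R}$. We seek a partition of $V$, into any number of clusters, for which the edges inside clusters have the largest total weight.

**Mathematical programming formulations.** The standard integer linear programming (ILP) formulation has $3\binom n3$ triangle constraints, and a series of papers has shown that many of them can be dropped.

Dinh and Thai (2011; 2015) treated modularity maximization. In the 2011 version, they establish a connectivity property of optimal solutions by deleting cuts, and then grow a clique one vertex at a time. For the linear relaxation, they chain triangle constraints along shortest paths. Miyauchi and Sukegawa (2015) extended these results to CPP, keeping a constraint only if one of its two edges with coefficient $+1$ has nonnegative weight.

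Miyauchi, Sonobe, and Sukegawa (2018), hereafter MSS, replaced "nonnegative" by "positive". This leaves $O(nm_{>0})$ constraints, where $m_{>0}$ counts the edges of positive weight. Their main result has two forms. The first perturbs the objective, and its proof invokes the theorem of Miyauchi and Sukegawa. The second post-processes the solution, and its proof uses an induction along paths.

Koshimura et al. (2022) later proposed another reduced formulation, which we do not treat. Most recently, Sukegawa (2026) strengthened the 2015 theorem by showing that the constraints with $c_{ij}+c_{jk}\ge0$ suffice. That proof is an induction on the number of vertices, using minimum cuts and a contraction. On experimental evidence, the same paper suggests that the constraints with $c_{ij}+c_{jk}-c_{ik}\ge 0$ may also suffice.

**Constraint satisfaction formulations.** Berg and Järvisalo (2017) expressed the standard formulation as a maximum satisfiability (MaxSAT) problem. MSS stated both forms of their result in that setting as well.

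### 1.1 Our Contribution

This note contains the following:

1. We prove both forms of the main result of MSS (their Theorems 2 and 3) at full strength, along with the theorem of Miyauchi and Sukegawa on which the first form depends. No external result is used, and the MaxSAT versions follow.
2. We prove the suggestion of Sukegawa (2026) for the ILP formulation, by a short argument that also reproves the main theorem of that paper.

We first explain where the simplification lies. The arguments of Dinh and Thai and of MSS define clusters by *connectivity*. They must then show that a connected set is a clique, which takes repeated use of the constraints. We define clusters by *equality of closed neighborhoods*. Such clusters are cliques in every graph, and the retained constraints say directly that the two ends of a selected positive edge have equal neighborhoods. One short lemma therefore replaces both the imported theorem and the path induction of MSS.

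Our comparison is with the proofs in Dinh and Thai (2011), MSS, and Sukegawa (2026). We have not examined the proofs in Miyauchi and Sukegawa (2015) or Koshimura et al. (2022).

The tools themselves are familiar. Vertices with equal closed neighborhoods are called true twins, and their classes are the critical cliques used in cluster editing (Guo 2009). The plan of replacing a relaxed solution by a feasible one that agrees with it on the positive edges appears in Dinh and Thai (2011) and in MSS. Our second result borrows the pivot operation and the counting of bad triangles from Ailon, Charikar, and Newman (2008); see also van Zuylen and Williamson (2009). The first result does not depend on the second.

## 2 Application Examples

Two applications discussed by MSS show why the step from "nonnegative" to "positive" matters.

**Example 1** (Correlation clustering). Some pairs are labeled similar or dissimilar, each with a positive confidence, and we maximize the total confidence of the labels that the partition respects (Bansal, Blum, and Chawla 2004). Let $c_{ij}$ be the confidence for a similar pair, its negative for a dissimilar pair, and zero for an unlabeled pair. The objective then equals that of CPP up to an additive constant. If labels are scarce, most weights are zero.

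**Example 2** (Group technology). The vertices are parts and machines. A part–machine pair has weight $1$ if the machine processes the part, and $-1$ if it does not. All remaining pairs have weight zero.

## 3 ILP Formulation

Write $ij$ for the edge $\{i,j\}$, and let $c\cdot x=\sum_{e\in E}c_ex_e$. For distinct $i,j,k\in V$, consider the triangle constraint

$$\Delta(i,j,k):\qquad x_{ij}+x_{jk}-x_{ik}\le 1,$$

which we identify with $\Delta(k,j,i)$. Each of the following programs maximizes $c\cdot x$ over $x\in\{0,1\}^E$.

| Program | $\Delta(i,j,k)$ is imposed |
|---|---|
| $\mathrm P(G)$ | always |
| $\mathrm{RP}(G)$ | if $c_{ij}\ge0$ or $c_{jk}\ge0$ |
| $\mathrm{RP}^*(G)$ | if $c_{ij}>0$ or $c_{jk}>0$ |

The constraints of $\mathrm P(G)$ express transitivity. Its feasible solutions are therefore the partitions of $V$, where $x_{ij}=1$ means that $i$ and $j$ share a cluster. The other two programs are relaxations of $\mathrm P(G)$.

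For integer-valued $c$, fix $\epsilon\in(0,1/\binom n2)$, and obtain $\widetilde G=(V,E,\widetilde c)$ by changing every zero weight to $-\epsilon$. The formulation of MSS is $\mathrm{RP}(\widetilde G)$. It has the same constraints as $\mathrm{RP}^*(G)$, of which there are at most $2(n-2)m_{>0}$.

### 3.1 Our Proof

Given $x\in\{0,1\}^E$, let $N(i)=\{i\}\cup\{k\ne i:x_{ik}=1\}$ be the closed neighborhood of $i$. Define $y\in\{0,1\}^E$ by

$$y_{ij}=1\iff N(i)=N(j).$$

**Lemma 1.** *Let $F\subseteq E$, and suppose that $x\in\{0,1\}^E$ satisfies $\Delta(i,j,k)$ whenever $ij\in F$ or $jk\in F$. Then $y$ is a partition, $y\le x$, and $y_e=x_e$ for all $e\in F$.*

*Proof.* Equality of sets is an equivalence relation, so $y$ is a partition. If $N(i)=N(j)$, then $j\in N(i)$, so $y\le x$. Finally, let $ij\in F$ with $x_{ij}=1$. Both $N(i)$ and $N(j)$ contain $i$ and $j$. For any other vertex $k$, the constraints $\Delta(i,j,k)$ and $\Delta(j,i,k)$ read $x_{jk}\le x_{ik}$ and $x_{ik}\le x_{jk}$. Hence $N(i)=N(j)$, that is, $y_{ij}=1$. □

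**Theorem 1** (Miyauchi and Sukegawa 2015). *For any real weights, $\mathrm{RP}(G)$ and $\mathrm P(G)$ have the same optimal solutions.*

*Proof.* Let $x$ be optimal for $\mathrm{RP}(G)$, and apply Lemma 1 with $F=\{e:c_e\ge0\}$. The partition $y$ is feasible for $\mathrm{RP}(G)$, and it arises from $x$ by dropping only edges of negative weight. Since $x$ is optimal, no edge is dropped, so $x=y$. Thus every optimal solution of the relaxation is a partition, and the two programs have the same optimal value and optimal solutions. □

The first form of the main result now follows by the rounding step of MSS.

**Theorem 2** (Theorem 2 of MSS). *If $c$ is integer-valued, then every optimal solution of $\mathrm{RP}(\widetilde G)$ is optimal for $\mathrm P(G)$.*

*Proof.* Such a solution $x$ is a partition, by Theorem 1 applied to $\widetilde G$. For every partition $z$,

$$c\cdot x\ \ge\ \widetilde c\cdot x\ \ge\ \widetilde c\cdot z\ \ge\ c\cdot z-\epsilon\tbinom n2\ >\ c\cdot z-1.$$

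Since $c\cdot x$ and $c\cdot z$ are integers, $c\cdot x\ge c\cdot z$. □

## 4 ILP-Based Exact Algorithm

The algorithm of MSS leaves the weights unperturbed. It computes an optimal solution $x$ of $\mathrm{RP}^*(G)$, sets

$$A=\{e\in E: c_e>0,\ x_e=1\},$$

and returns the partition $z$ of $V$ into the connected components of $(V,A)$. In other words, $z$ is the finest partition that has every edge of $A$ inside a cluster.

### 4.1 Correctness

**Theorem 3** (Theorem 3 of MSS, stated there for integer weights). *For any real weights, the returned partition $z$ is optimal for $\mathrm P(G)$.*

*Proof.* Apply Lemma 1 with $F=\{e:c_e>0\}$. The partition $y$ has every edge of $A$ inside a cluster, so $z\le y\le x$. An edge with $x_e=1$ and $z_e=0$ is not in $A$, so its weight is at most zero. Hence $c\cdot z\ge c\cdot x$. Since $x$ is optimal for a relaxation of $\mathrm P(G)$, the partition $z$ is optimal for $\mathrm P(G)$. □

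This completes the proof of both forms of the main result.

## 5 MaxSAT Counterparts

Take a weighted correlation clustering instance, with signed weights $c$ as in Example 1. Each program above has a MaxSAT counterpart, built as follows from its objective vector $w$, which is $c$ or $\widetilde c$:

- Each imposed constraint $\Delta(i,j,k)$ gives the hard clause $(\neg x_{ij}\vee\neg x_{jk}\vee x_{ik})$.
- Each edge with $w_e>0$ gives the soft clause $(x_e)$ of weight $w_e$.
- Each edge with $w_e<0$ gives the soft clause $(\neg x_e)$ of weight $|w_e|$.

Identify true with $1$ and false with $0$. The hard clauses then define the feasible set of the program, and the satisfied soft clauses have total weight $w\cdot x+\sum_{e:w_e<0}|w_e|$. The program and its counterpart thus have the same optimal solutions. Consequently, Theorem 2 (for integer weights) and Theorem 3 hold for the counterparts. These statements are Theorems 4 and 5 of MSS.

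## 6 Further Reduced Formulations

Closed neighborhoods also handle conditions on sums of weights. Let $\mathrm{RP}_\lambda(G)$ be the program that maximizes $c\cdot x$ over $x\in\{0,1\}^E$ subject to those constraints $\Delta(i,j,k)$ for which

$$c_{ij}+c_{jk}-\lambda c_{ik}\ge0.$$

In the next theorem, the case $\lambda=0$ is Theorem 1 of Sukegawa (2026), and the case $\lambda=1$ is the statement suggested in the concluding remarks of that paper. We use the fact that deleting a cut preserves feasibility, which was also observed there and by Dinh and Thai (2011).

**Theorem 4.** *For any real weights and any fixed $\lambda\in[0,1]$, the integer programs $\mathrm{RP}_\lambda(G)$ and $\mathrm P(G)$ have the same optimal solutions.*

*Proof.* Let $x$ be optimal for $\mathrm{RP}_\lambda(G)$, and view 0-1 vectors as graphs on $V$. A graph violates $\Delta(i,j,k)$ exactly when $i$–$j$–$k$ is an induced path, meaning that $ij$ and $jk$ are present and $ik$ is absent. Let $W$ be the set of these paths in $x$, each identified with its reverse. It suffices to show that $W$ is empty.

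For $v\in V$, obtain $p^v$ from $x$ by deleting all edges between $N(v)$ and $V\setminus N(v)$. Obtain $q^v$ from $p^v$ by adding all missing edges inside $N(v)$. An induced path $i$–$j$–$k$ in either graph lies on one side of this cut, and each side is either a clique or unchanged from $x$. The path therefore belongs to $W$. So $p^v$ and $q^v$ violate only constraints that $x$ violates, and both are feasible for $\mathrm{RP}_\lambda(G)$.

The edges deleted at $v$ correspond one-to-one to the paths $v$–$j$–$k$ in $W$, with $jk$ the deleted edge. The edges added at $v$ correspond one-to-one to the paths $i$–$v$–$k$ in $W$, with $ik$ the added edge. Thus each path $i$–$j$–$k$ accounts for deleting $jk$ at $v=i$, deleting $ij$ at $v=k$, and adding $ik$ at $v=j$. By the optimality of $x$,

$$0\le\sum_{v\in V}(c\cdot x-c\cdot p^v)=\sum_{(i,j,k)\in W}(c_{ij}+c_{jk}),$$

$$0\le\sum_{v\in V}(c\cdot x-c\cdot q^v)=\sum_{(i,j,k)\in W}(c_{ij}+c_{jk}-c_{ik}).$$

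Adding these inequalities with coefficients $1-\lambda$ and $\lambda$ gives

$$\sum_{(i,j,k)\in W}(c_{ij}+c_{jk}-\lambda c_{ik})\ge0.$$

Every term of this sum is negative, because $x$ violates only constraints that were not imposed. Hence $W$ is empty. □

## 7 Conclusion

The constraints retained by MSS say exactly that the ends of each selected positive edge are true twins. Grouping twins therefore proves the correctness of their formulation, their algorithm, and the MaxSAT counterparts of both. Cutting out a closed neighborhood, and summing over the choice of its center, gives the theorem of Sukegawa (2026) and the variant left open there. That counting argument uses 0-1 solutions, and we make no claim about the linear relaxation of $\mathrm{RP}_\lambda(G)$.
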